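\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Gcd}{\mathit{Gcd}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\st}[3]{\langle #1\mid #2\mid #3\rangle}

\title{A Second Goal Thread Can Save Exponential Work\\ in Constraint Handling Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Lam and Sulzmann's goal-based semantics of Constraint Handling Rules, $n$ threads allow $n$ active goals. We ask how the least possible number of rule firings depends on $n$, and study this for their two-rule greatest common divisor program. There are three-number inputs on which every one-thread schedule fires exponentially more rules than the best two-thread schedule. Fast schedules are typical: on every input of the form $\{1,a,b\}$, with probability $1-\delta$, the work of a uniformly random two-thread schedule is polynomial in $1/\delta$ and the length of the shortest abstract derivation. For every $n$ there are infinitely many inputs on which thread $n+1$ saves a fixed fraction of the work, the fraction depending on $n$. If the greatest common divisor occurs in the input, the optimal work with two threads is at most quadratic in the optimal work with any number.
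\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) is a committed-choice language whose programs rewrite a multiset of constraints~\cite{fru98}. Its abstract semantics lets any applicable rule fire. Implementations are more disciplined. A constraint waits as a goal until it is activated, then searches the store for partners, and is dropped when it has none. Lam and Sulzmann~\cite{ls11} made this scheme concurrent by allowing up to $n$ goals to be active, where $n$ is the number of threads. They proved that every such execution corresponds to an abstract derivation.

The bound $n$ plays no role in their theorems, but it restricts which abstract derivations can occur. A constraint can enter the store only through a free thread, and a thread cannot let go of a goal that still has a partner. This raises the question we study: \emph{can a shortage of threads rule out all the short derivations?}

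Their greatest common divisor program is a natural test case. A super-linear speed-up was measured for it in a parallel implementation~\cite{lam11,fru18}, and simulations indicate that the order of rule applications matters~\cite{fg18}. Such experiments compare particular schedulers. They leave open whether a better one-thread scheduler would remove the advantage. We show that on some inputs none can.

Let $L_n(x)$ be the least number of subtractions with which $n$ threads can run this program on the multiset $x$. Our results are as follows.
\begin{itemize}
\item For odd $k\ge3$ there is an input of three numbers with $L_2\le 2k+2$ and $L_1\ge F_{k+1}$, the $(k+1)$st Fibonacci number (Theorem~\ref{thm:gap}).
\item On every input $\{1,a,b\}$, a two-thread scheduler that chooses its transitions uniformly at random performs at most $(2L_\infty/\delta)^{O(1)}$ subtractions with probability at least $1-\delta$ (Theorem~\ref{thm:random}). So it needs polylogarithmic work on inputs where every one-thread schedule needs work at least the square root of the largest number.
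\item For every $n$ there are infinitely many inputs with $L_n\ge(1+2^{-n-6})L_{n+1}$ (Theorem~\ref{thm:strict}).
\item If $\gcd(x)$ occurs in $x$, then $L_2(x)=O(L_\infty(x)^2)$ (Theorem~\ref{thm:quad}).
\end{itemize}
Section~\ref{sec:overview} explains the effect on an example. Section~\ref{sec:model} fixes the semantics, and Section~\ref{sec:results} states the results with their key lemmas. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work and open questions. The full proofs are in Section~\ref{sec:proofs}.

\section{Overview}\label{sec:overview}

The program, taken from~\cite{ls11}, is
\[
\begin{array}{l}
\mathit{gcd1}\ @\ \Gcd(0)\Longleftrightarrow \mathit{True}\\
\mathit{gcd2}\ @\ \Gcd(y)\ \backslash\ \Gcd(z)\Longleftrightarrow z\ge y\wedge y>0\mid \Gcd(z-y).
\end{array}
\]
We identify $\Gcd(y)$ with the number $y$. A firing of $\mathit{gcd2}$ is a \emph{subtraction} with \emph{subtrahend} $y$. The subtrahend is the propagated head, so it stays in the store. The number $z$ leaves the store, and $z-y$ becomes a pending goal.

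\subsection{One Thread}

Any two positive numbers match $\mathit{gcd2}$. A single thread therefore never gets more than two numbers into the store. The previous subtrahend is always one of the two, so the subtrahends can never increase.

Consider the input $\{1,273,441\}$, whose two large members have greatest common divisor $21$. As long as the thread avoids the subtrahend $1$, a positive multiple of $21$ remains. Once it uses the subtrahend $1$, it can use no other. At least $21$ subtractions are needed, in whatever order goals and rules are tried.

\subsection{Two Threads}

Two threads can store the $1$, drop it, and then hold both large numbers active. They can subtract $1$ once and return to Euclid's algorithm:
\[
\begin{array}{l}
(441,273)\to(441,272)\to(169,272)\to(169,103)\to(66,103)\to(66,37)\\
\quad\to(29,37)\to(29,8)\to(21,8)\to(13,8)\to(5,8)\to(5,3)\\
\quad\to(2,3)\to(2,1)\to(1,1)\to(0,1)\to(0,0).
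\end{array}
\]
This takes $16$ subtractions. The first one destroys the common factor, and the later ones amplify the disturbance. A larger member of the same family takes $84$ subtractions with two threads and at least $267{,}914{,}296$ with one.

The scheduler does not need to plan this. A random scheduler subtracts $1$ now and then throughout the run. The subtractive algorithm becomes slow only when one number is much smaller than the other, and this happens when their ratio has been too close to a fraction with small denominator. We will show that the random decrements steer the ratio away from such fractions, unless the input is already so close to one that every derivation is slow.

\section{Goal-Based Execution with $n$ Threads}\label{sec:model}

We consider ground constraints, with arithmetic in rule bodies evaluated at once. There are then no equations to solve and no constraints to wake up. A state $\st QAS$ consists of a multiset $Q$ of pending goals, a store $S$ of numbered constraints $c\#i$, and a set $A\subseteq S$ of active goals. A \emph{match} is a rule instance with true guard, together with disjoint sets $H_P,H_S\subseteq S$ that form its propagated and simplified heads. For $1\le n\le\infty$ the transitions are these.
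\begin{description}
\item[(Activate)] If $|A|<n$ and $i$ is fresh, then $\st{Q\uplus\{c\}}AS\rightarrowtail\st Q{A\cup\{c\#i\}}{S\cup\{c\#i\}}$.
\item[(Fire)] If a match with body $B$ has a head in $A$, then $\st QAS\rightarrowtail\st{Q\uplus B}{A\setminus H_S}{S\setminus H_S}$.
\item[(Drop)] If $c\#i\in A$ belongs to no match, then $\st QAS\rightarrowtail\st Q{A\setminus\{c\#i\}}S$.
\end{description}
These are the rules of~\cite{ls11}, with (Simplify) and (Propagate) merged into (Fire). Concurrent steps are shown there to be serialisable, and we work with their interleavings. We also drop a goal immediately when another thread removes its constraint. Dropping is all that such a goal can do, so this does not change the possible sequences of firings.

\begin{definition}[Runs and Work]
An \emph{input} is a non-empty finite multiset $x$ of positive integers. An \emph{$n$-thread run} on $x$ is a sequence of transitions of the program above from $\st x\emptyset\emptyset$ to a state $\st\emptyset\emptyset S$. Its \emph{work} is its number of subtractions. $L_n(x)$ is the least work of an $n$-thread run on $x$.
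\end{definition}

Every maximal sequence of transitions is a run, and it ends with the store $\{\gcd(x)\}$. On $m$ numbers, $\mathit{gcd1}$ fires exactly $m-1$ times, and the total number of transitions is linear in the work plus $m$. Clearly $L_1\ge L_2\ge\dots\ge L_\infty$. With unboundedly many threads we can activate every goal at once and postpone all drops. Hence $L_\infty(x)$ is the least number of subtractions in an abstract derivation from $x$ to its final store.

\begin{lemma}[Size of the Store]\label{lem:store}
In an $n$-thread run at most one stored number is inactive. Hence the store holds at most $n+1$ numbers, and at most $n$ immediately after a subtraction.
\end{lemma}
\begin{proof}
A zero cannot be dropped, and a positive number can be dropped only when no other positive number is stored.
\end{proof}

In particular, any two stored positive numbers can fire $\mathit{gcd2}$.

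\section{Work and the Number of Threads}\label{sec:results}

\subsection{One Thread against Two}

On an input $\{1,a,b\}$ a copy of $1$ is always present. We describe the other two numbers by a pair $p\in\NN^2$, where $\NN$ includes $0$ and a deleted number is written as $0$. Each subtraction acts on $p$ as a \emph{decrement}, which lowers a coordinate by $1$, or as a \emph{Euclid step}, which subtracts one coordinate from the other. Once the $1$ is stored and dropped, two threads can perform any sequence of these. So $L_2=L_\infty$ on such inputs. Let $F_0=0$, $F_1=1$ and $F_{i+1}=F_i+F_{i-1}$.

\begin{theorem}[Exponential Gap]\label{thm:gap}
Every input $x$ satisfies $L_1(\{1\}\uplus x)\ge\gcd(x)$. For odd $k\ge3$, the input $x_k=\{1,\ F_kF_{k+1},\ F_{k+1}^2\}$ satisfies
\[
L_1(x_k)\ge F_{k+1}\qquad\text{and}\qquad L_2(x_k)\le2k+2.
\]
\end{theorem}

Three numbers are necessary, since on two numbers all runs have the same work.

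\subsection{Random Schedules}

\begin{definition}[Uniform Runs]
A \emph{uniform} $n$-thread run chooses each transition uniformly at random among those enabled. There is one transition for each pending goal if $|A|<n$, one for each match that can fire, and one for each goal that can be dropped.
\end{definition}

For $p\in\NN^2$, the \emph{size} $|p|$ is the sum of its coordinates. The next condition determines the cost of $\{1,a,b\}$ up to a polynomial.

\begin{definition}[Regular Pairs]
For $\Lambda\ge1$, a pair $p\in\NN^2$ is \emph{$\Lambda$-regular} if every non-zero $u\in\NN^2$ satisfies
\[
|u|\,\bigl(|u|+|\det(u,p)|\bigr)\ \ge\ |p|/\Lambda .
\]
\end{definition}

Informally, $p$ has no very good rational approximation with denominator well below $\sqrt{|p|}$. Larger denominators are unrestricted, so a regular pair may have a common factor of order $\sqrt{|p|}$.

\begin{lemma}[Short Derivations Force Regularity]\label{lem:regular}
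If $L=L_\infty(\{1,a,b\})$, then $(a,b)$ is $6L^2$-regular and $\log_2(a+b)\le L$.
\end{lemma}

Conversely, regularity suffices even for a random scheduler. Write $T(y,z)=(\min(y,z),|y-z|)$ for the Euclid step, with the subtrahend placed first. Call $p$ \emph{$K$-balanced} if both of its coordinates are at least $|p|/K$.

\begin{lemma}[Euclid's Algorithm with Noise]\label{lem:noise}
For every $\rho>0$ there are $c,\ell_0>0$ such that the following holds for $\ell\ge\ell_0$. Let $p_0$ be $\ell$-regular with $|p_0|\ge\ell^{80}$. Let $\zeta_0,\zeta_1,\dots\in\NN^2$ be independent, with $|\zeta_t|\le\ell$, and suppose that every $\zeta_t$ takes each of the values $(0,0)$, $(1,0)$, $(0,1)$ with probability at least $\rho$. Iterate
\[
p_{t+1}=T(p_t-\zeta_t)
\]
until the first time $\theta$ at which $p_\theta$ has size below $\ell^{80}$ or is not $\ell^8$-balanced. Then
\[
1\le\theta\le\ell^8\ln|p_0|+1\qquad\text{and}\qquad\Pr\bigl[\,|p_\theta|\ge\ell^{80}\bigr]\le\ell^{-c}\log_2|p_0|.
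\]
\end{lemma}

The idea is that loss of balance at size $R$ is decided by the noise added at sizes near $R^2$. That noise moves the direction of the pair by a nearly linear function of the $\zeta_t$. Balance can be lost only if this function comes close to a fixed, well separated set. We select about $\log\ell$ noise variables with geometrically decreasing coefficients and show that at most one of their on/off patterns has this effect.

\begin{theorem}[Random Schedules Are Polynomially Optimal on $\{1,a,b\}$]\label{thm:random}
There is an absolute constant $C$ with the following property. Let $2\le n\le\infty$, $0<\delta<1$ and $x=\{1,a,b\}$. If $(a,b)$ is $\Lambda$-regular, then with probability at least $1-\delta$ a uniform $n$-thread run on $x$ has work at most
\[
\bigl(2\Lambda\log_2(a+b)/\delta\bigr)^{C}.
\]
In particular, for all $a,b\ge1$, its work is at most $(2L_\infty(x)/\delta)^{4C}$ with probability at least $1-\delta$.
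\end{theorem}

On $x_k$ a uniform two-thread run therefore has work $(k/\delta)^{O(1)}$ with probability $1-\delta$. The Fibonacci numbers are not essential for this.

\begin{corollary}[The Gap for Most Inputs with a Large Prime Factor]\label{cor:generic}
Let $d$ be prime and $0<\delta<1$, and consider the inputs $\{1,\ ad,\ (d-a)d\}$ with $0<a<d$. Every one-thread run on each of them has work at least $d$. For all but a fraction $\delta$ of the $a$, a uniform two-thread run has work $(2\log_2(d)/\delta)^{O(1)}$ with probability at least $1-\delta$.
\end{corollary}

\subsection{More Than Two Threads}

No fixed number of threads achieves the abstract optimum on all inputs, and each additional thread is useful.

\begin{theorem}[Strict Hierarchy]\label{thm:strict}
For every finite $n\ge1$ there are infinitely many inputs $x$, each containing $1$, with
\[
L_{n+1}(x)=L_\infty(x)\qquad\text{and}\qquad L_n(x)\ge(1+2^{-n-6})\,L_{n+1}(x).
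\]
\end{theorem}

These inputs encode binary trees in which an optimal derivation must keep many nodes in the store at once. On the other hand, all inputs used so far contain their greatest common divisor. For this class the exponential gap occurs only between one thread and two.

\begin{theorem}[Simulation by Two Threads]\label{thm:quad}
If $\gcd(x)$ occurs in $x$ and $L=L_\infty(x)$, then $L_2(x)\le L(L+3)/2$.
\end{theorem}

The simulation clears a subtrahend out of the store by subtracting $\gcd(x)$ from it. This changes its value, and further subtractions of $\gcd(x)$ keep the resulting errors from growing exponentially.

\subsection{Discussion}

\paragraph{Propagated heads.}
The gaps come from the propagated head of $\mathit{gcd2}$. Suppose it is replaced by the logically equivalent simplification rule
\[
\Gcd(y),\Gcd(z)\Longleftrightarrow z\ge y\wedge y>0\mid\Gcd(y),\Gcd(z-y).
\]
Then one thread can follow any abstract derivation. It activates and drops $y$, activates $z$ and fires, which leaves the store empty. So keeping a head, instead of removing and re-adding it, can raise the optimal one-thread work exponentially. More generally, take any ground program of simplification rules with at most $k$ heads. Then $k$ threads reproduce every abstract derivation, by activating the heads just before each firing.

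\paragraph{Threads and processors.}
The resource in our theorems is the number of active goals. One processor that interleaves two goal threads obtains the same savings. The lower bound of Theorem~\ref{thm:gap} uses only that the store holds at most two numbers. It therefore also covers the refined semantics~\cite{duck04}, in which a newly activated number fires before another number can join it and its partner in the store.

\paragraph{The scheduler.}
The uniform scheduler is a model. We do not claim that an existing implementation follows it, or that our mechanism caused the speed-up measured in~\cite{lam11}.

\section{Related Work}\label{sec:related}

\subsection{Parallel CHR and Scheduling}

The semantics and the program are those of Lam and Sulzmann~\cite{ls11}. Lemma~\ref{lem:store} is a special case of their invariant that every match contains an active goal. Fr\"uhwirth's survey~\cite{fru18} reports the super-linear speed-up from Lam's thesis~\cite{lam11}. Fr\"uhwirth and Gall~\cite{fg18} simulated several parallel strategies for the abstract semantics and found that random orders needed the fewest steps on the numbers $2,\dots,30$. These are the closest results we know, and they are experimental. We know of no earlier bound that separates all $n$-thread schedules from those with $n+1$ threads.

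Super-linear speed-up through a changed order of exploration is familiar from branch-and-bound search~\cite{lai84}, where the comparison is with a given sequential strategy. The idea that scheduling noise can do the job of an algorithm's coin flips appears in Aspnes's work on consensus~\cite{aspnes02}. Bounded pools of threads that run their tasks to completion have been studied for the complexity of verification~\cite{bmtz22}.

\subsection{Subtractive Algorithms}

Yao and Knuth~\cite{yk75} showed that the subtractive algorithm on two numbers has polylogarithmic average cost. Lemma~\ref{lem:noise} instead concerns a fixed input that is perturbed during the computation. Riley~\cite{riley05} showed that three or more integers can always be reduced in logarithmically many steps per integer if additions and negative values are allowed. He amplifies a small change through the Fibonacci recurrence, as we do in Theorem~\ref{thm:gap}. His bound fails when only subtractions are allowed, as $\{1,1,d\}$ shows. Lemma~\ref{lem:regular} and Theorem~\ref{thm:random} identify the obstruction for inputs $\{1,a,b\}$.

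Three further ingredients are classical. The identity behind the explicit run in Theorem~\ref{thm:gap} is an instance of the folding lemma for continued fractions~\cite{mf73}. The last step of Lemma~\ref{lem:noise} is the usual anti-concentration argument for lacunary sums. The last step of Theorem~\ref{thm:strict} is the pebbling argument for binary trees~\cite{ph70}.

\section{Conclusion}\label{sec:conclusion}

In goal-based CHR the number of threads can affect how much work is unavoidable. For the greatest common divisor program, a second thread can remove an exponential amount, and on inputs $\{1,a,b\}$ random scheduling is enough to come within a polynomial of the optimum. Every further thread saves work on some inputs.

We have not determined how large the gap between $L_n$ and $L_{n+1}$ can be for $n\ge2$. For inputs that contain their greatest common divisor, it lies between a constant factor and a square. For other inputs we do not know whether it is polynomially bounded. The behaviour of uniform runs on general inputs is also open.

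\section{Proofs}\label{sec:proofs}

\subsection{One Thread against Two}

\paragraph{Theorem~\ref{thm:gap} (Exponential Gap).}
\begin{proof}
In a one-thread run the store holds at most two numbers, by Lemma~\ref{lem:store}. The subtrahend of a subtraction is still stored at the next subtraction, so it is one of the two heads. Hence the subtrahends do not increase.

Let $d=\gcd(x)$. The case $d=1$ is trivial, so let $d>1$. Until the first subtraction with subtrahend $1$, the $1$ is untouched, and the other numbers are multiples of $d$ that are not all zero. Such a subtraction must therefore occur, and just before it the sum of all numbers is at least $d+1$. From then on each subtraction lowers the sum by $1$. The final sum is $1$, so the work is at least $d$. Since consecutive Fibonacci numbers are coprime, $L_1(x_k)\ge F_{k+1}$.

For the upper bound put
\[
z_i=F_{k+1}F_{k+1-i}+(-1)^iF_i\qquad(0\le i\le k+1).
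\]
These numbers are positive for odd $k\ge3$, and $z_{i+1}=z_{i-1}-z_i$. One decrement turns the initial pair into $(z_0,z_1)$. Then $k$ Euclid steps lead, up to order, to $(z_k,z_{k+1})=(F_{k-1},F_{k+1})$. One more gives $(F_{k-1},F_k)$, and $k-2$ more give $(1,1)$. Two decrements finish the run. The total is $2k+2$, and $L_2=L_\infty$ on this input.
\end{proof}

\subsection{Random Schedules}

\paragraph{Lemma~\ref{lem:regular} (Short Derivations Force Regularity).}
\begin{proof}
A subtraction at most halves the sum of all numbers, so $1+a+b\le2^L$.

Fix a non-zero $u\in\NN^2$, and put $q=|u|$ and $D=|\det(u,(a,b))|$. Follow a derivation with $L$ subtractions, and write $y=(y_1,y_2)$ for its current pair. Along with it we maintain a pair $\alpha$, initially $u$, and vectors $c_1,c_2\in\NN^2$, initially the unit vectors. At a Euclid step $y_i:=y_i-y_j$ we set
\[
\alpha_i:=\alpha_i-\alpha_j,\qquad c_j:=c_j+c_i .
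\]
This preserves $u=\alpha_1c_1+\alpha_2c_2$, the vector $P=y_1c_1+y_2c_2$, and $\det(\alpha,y)$. A decrement of $y_i$ subtracts $c_i$ from $P$. Stop just before the first Euclid step that would make a coordinate of $\alpha$ negative, or at the end if there is no such step.

Until then $\alpha\in\NN^2$ and $0<|\alpha|\le q$. Each Euclid step performed has $\alpha_i\ge\alpha_j$, hence $\alpha_i\ge1$ and $|c_i|\le q$. So $|c_1|$ and $|c_2|$ are always at most $1+Lq\le2Lq$. Each decrement changes $\det(\alpha,y)$ by at most $q$, so $|\det(\alpha,y)|\le D+Lq$.

When we stop, either $y=0$, or $y_i\ge y_j$ and $\alpha_j\ge\alpha_i+1$. In the second case $|\det(\alpha,y)|\ge\alpha_jy_i-\alpha_iy_j\ge y_i$. In both cases $|y|\le2(D+Lq)$. Adding the decrements back to $P$ gives
\[
a+b\le2(D+Lq)\cdot2Lq+L\cdot2Lq\le6L^2q(q+D).\qedhere
\]
\end{proof}

For the next two proofs, $\ell$ is sufficiently large and $p_{t+1}=T(p_t-\zeta_t)$, with $\zeta_t\in\NN^2$ and $|\zeta_t|\le\ell$. Suppose $p_t$ is $K$-balanced, with $K\le\ell^8$ and $|p_t|\ge\ell^{80}$. Then $p_t-\zeta_t$ is positive and its larger coordinate is $|p_{t+1}|$. Therefore
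\begin{equation}\label{eq:decay}
|p_t|/3\le|p_{t+1}|\le(1-1/K)\,|p_t|.
\end{equation}
We have $p_t-\zeta_t=E_tp_{t+1}$, where $E_t=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ if the first coordinate of $p_t-\zeta_t$ is at most the second, and $E_t=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ otherwise. Put $M_t=E_0\cdots E_{t-1}$ and $\varepsilon_t=\det M_t=\pm1$. With $N=|p_0|$, we measure the direction of a non-zero $v=(v_1,v_2)\in\NN^2$ by $\varphi(v)=N^2v_1/|v|$. Then
\begin{equation}\label{eq:phi}
\varphi(v)-\varphi(w)=\frac{N^2\det(v,w)}{|v|\,|w|}.
\end{equation}
The following auxiliary lemma involves no randomness.

\begin{lemma}[Loss of Balance]\label{lem:loss}
Let $\ell^2\le K\le\ell^8$, $R\ge\ell^{80}$ and $\theta\ge1$. Suppose that $p_0,\dots,p_{\theta-1}$ are $K$-balanced, that $p_\theta$ is not, and that $R\le|p_\theta|<2R$. Put
\[
Y=\sum_{t<\theta}\varepsilon_t\det(p_t,\zeta_t).
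\]
Then $|Y|\le\ell KN$, and some non-zero $u\in\NN^2$ with $|u|\le2N/R$ satisfies
\[
|\varphi(u)-\varphi(p_0)-Y|\le(16R^2+N)/K.
\]
\end{lemma}
\begin{proof}
Sizes do not increase, so \eqref{eq:decay} applies for all $t<\theta$. It gives
\[
\sum_{t<\theta}|\det(p_t,\zeta_t)|\le\ell\sum_{t<\theta}|p_t|\le\ell KN,\qquad\sum_{t<\theta}\frac1{|p_t|}\le\frac KR.
\]
Let $P_t=M_tp_t$, so that $P_0=p_0$ and $P_{t+1}=P_t-M_t\zeta_t$. By balance, $\zeta_t\le(\ell K/|p_t|)\,p_t$ in each coordinate. Since $M_t$ is non-negative, $|P_{t+1}|\ge(1-\ell K/|p_t|)\,|P_t|$. Thus $(1-\eta)N\le|P_t|\le N$ for $t\le\theta$, where $\eta=\ell K^2/R\le\ell^{-63}$. By \eqref{eq:phi},
\[
\varphi(P_{t+1})-\varphi(P_t)=\frac{N^2}{|P_t|\,|P_{t+1}|}\,\varepsilon_t\det(p_t,\zeta_t).
\]
Summing gives $|\varphi(P_\theta)-\varphi(p_0)-Y|\le3\eta\ell KN\le N/K$.

Write $p_\theta=(y,z)$. By \eqref{eq:decay}, $y\ge|p_{\theta-1}|/K-\ell\ge|p_\theta|/K$. So it is $z$ that violates balance, and we get $z<2R/K$ and $y\ge R/2$. Let $u$ and $v$ be the columns of $M_\theta$, so that $P_\theta=yu+zv$. The vector $u$ is the sum of the columns of $M_{\theta-1}$, and $v$ is one of those columns. Hence $|v|\le|u|$ and $y|u|\le|P_\theta|\le2R|u|$. It follows that $N/(4R)\le|u|\le2N/R$. Finally $|\det(u,P_\theta)|=z$, so
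\[
|\varphi(u)-\varphi(P_\theta)|\le\frac{N^2\cdot2R/K}{(N/4R)(N/2)}=\frac{16R^2}K.\qedhere
\]
\end{proof}

\paragraph{Lemma~\ref{lem:noise} (Euclid's Algorithm with Noise).}
\begin{proof}
Regularity, applied to the unit vectors, shows that each coordinate of $p_0$ is at least $|p_0|/\ell-1$. So $p_0$ is $\ell^2$-balanced and $\theta\ge1$. The upper bound on $\theta$ follows from \eqref{eq:decay}. Call the event $|p_\theta|\ge\ell^{80}$ a \emph{failure}.

\medskip\noindent\textbf{Step 1: a failure has $|p_\theta|^2<\ell^5|p_0|$.}
Given a failure, let $\theta'\le\theta$ be the first time at which the pair is not $\ell^2$-balanced. Put $R=|p_{\theta'}|\ge|p_\theta|$, and suppose that $R^2\ge\ell^5N$. Lemma~\ref{lem:loss}, applied to $\theta'$ with $K=\ell^2$, gives a vector $u$ with $|u|\le2N/R$ and
\[
|\varphi(u)-\varphi(p_0)|\le(16R^2+N)/\ell^2+\ell^3N\le18R^2/\ell^2.
\]
Also $|u|^2\le4N/\ell^5\le N/(2\ell)$. Regularity then gives $|u|\,|\det(u,p_0)|\ge N/(2\ell)$, whence
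\[
|\varphi(u)-\varphi(p_0)|=\frac{N|\det(u,p_0)|}{|u|}\ge\frac{N^2}{2\ell|u|^2}\ge\frac{R^2}{8\ell}.
\]
For large $\ell$ the two bounds contradict each other.

\medskip\noindent\textbf{Step 2: conditioning.}
From now on $K=\ell^8$. For $R=2^j\ell^{80}\le|p_0|$ with $j\in\NN$, let $\mathcal F_R$ be the event $R\le|p_\theta|<2R$. These events cover all failures, and there are at most $\log_2|p_0|$ of them. It suffices to prove $\Pr[\mathcal F_R]\le\ell^{-c}$. By Step~1 we may assume $R^2\le\ell^5|p_0|$.

Let $\sigma$ be the first time with $|p_\sigma|\le R^2$. On $\mathcal F_R$ we have $|p_{\theta-1}|\le6R$, so $\sigma<\theta$. For fixed $s$, the event $\sigma=s<\theta$ is determined by $\zeta_0,\dots,\zeta_{s-1}$. Condition on values of these variables for which it holds. The later variables are still independent and have their original distributions.

Renumber time so that $\sigma=0$, and define $N$, $\varphi$ and $M_t$ from the new starting pair. This pair is $K$-balanced, and its regularity will not be needed. By our assumption on $R$ if $s=0$, and by \eqref{eq:decay} otherwise,
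\begin{equation}\label{eq:scale}
R^2/\ell^5\le N\le R^2,\qquad\text{so}\qquad N\ge K^{19}\quad\text{and}\quad N/K^3\ge K^6R.
\end{equation}

\medskip\noindent\textbf{Step 3: linearisation.}
Consider the orbit without noise, $q_0=p_0$ and $q_{t+1}=T(q_t)$, and let $\bar M_t$ be its matrices. Let $\tau$ be the first time at which $|q_\tau|<N/K^3$ or $q_\tau$ is not $2K$-balanced. All of these are fixed by the conditioning.

Before time $\tau$, each step multiplies the size by a factor between $1/2$ and $1-1/(2K)$. So $1\le\tau\le K^2$ and $|q_\tau|\ge N/(2K^3)$. For $t<\tau$, the coordinates of $q_t$ are at least $N/(2K^4)$. Since $p_0=\bar M_tq_t$, the columns of $\bar M_t$ have size at most $2K^4$. Those of $\bar M_\tau$ then have size at most $4K^4$.

We claim that on $\mathcal F_R$, for every $t\le\tau$,
\begin{equation}\label{eq:shadow}
t<\theta,\qquad M_t=\bar M_t,\qquad\|p_t-q_t\|_\infty\le K^{11}.
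\end{equation}
This holds for $t=0$. Assume it up to some $t<\tau$. Then $|p_t|\ge N/(2K^3)$, so $|p_{t+1}|\ge N/(6K^3)>2R$. Hence $t+1<\theta$, and $p_{t+1}$ is $K$-balanced. Its second coordinate is the gap between the coordinates of $p_t-\zeta_t$, and is at least $N/(6K^4)>2K^{11}+\ell$. So the coordinates of $q_t$ are in the same order as those of $p_t-\zeta_t$, and $M_{t+1}=\bar M_{t+1}$. Now
\[
q_{t+1}-p_{t+1}=M_{t+1}^{-1}\sum_{i\le t}M_i\zeta_i .
\]
The entries of $M_{t+1}^{-1}$ are, up to sign, those of $M_{t+1}$. Each coordinate of the difference is therefore at most $4K^4\cdot K^2\cdot2K^4\ell\le K^{11}$ in absolute value. This proves \eqref{eq:shadow}.

On $\mathcal F_R$ the pair $p_\tau$ is $K$-balanced, so by \eqref{eq:scale} and \eqref{eq:shadow} the pair $q_\tau$ is $2K$-balanced. Unless $\mathcal F_R$ is impossible under our conditioning, we thus have $|q_\tau|<N/K^3$, which we now assume. Define
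\[
Z=\sum_{t<\tau}\det(\bar M_t)\det(q_t,\zeta_t).
\]
This is a linear function of the noise with fixed coefficients. On $\mathcal F_R$, compare it with the sum $Y$ of Lemma~\ref{lem:loss}. Use \eqref{eq:shadow} for the terms with $t<\tau$, and \eqref{eq:decay} with $|p_\tau|\le2N/K^3$ for the rest. This gives
\[
|Y-Z|\le K^2\cdot K^{11}\ell+\ell K\cdot2N/K^3\le N/K.
\]
Let $\Gamma=\{\varphi(u):u\in\NN^2,\ 0<|u|\le2N/R\}$. By \eqref{eq:phi}, distinct points of $\Gamma$ are at distance at least $R^2/4\ge N/4$. By Lemma~\ref{lem:loss} and \eqref{eq:scale}, the event $\mathcal F_R$ implies
\begin{equation}\label{eq:near}
\operatorname{dist}\bigl(\varphi(p_0)+Z,\ \Gamma\bigr)\le18R^2/K\le18N/\ell^3.
\end{equation}

\medskip\noindent\textbf{Step 4: the event \eqref{eq:near} is unlikely.}
Let $h_t=|q_{t+1}|$ be the larger coordinate of $q_t$. Then $h_0\ge N/2$, $h_{t+1}\ge h_t/2$ and $h_{\tau-1}<N/K^3$. Put $J=\lfloor\log_8\ell\rfloor$. For $2\le j\le J$ there are therefore distinct times $t_j<\tau$ with
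\[
N/8^j<h_{t_j}\le2N/8^j.
\]
Let $f_j$ be a unit vector with $|\det(q_{t_j},f_j)|=h_{t_j}$. We can sample $\zeta_{t_j}$ in two stages. With probability $2\rho$ the index $j$ is declared \emph{free}, and a fair coin chooses between $0$ and $f_j$. Otherwise $\zeta_{t_j}$ is drawn from what remains of its distribution.

Condition on the set of free indices and on all the noise except their coins. Consider two different outcomes of the coins, and let $j$ be the least index at which they differ. The two values of $Z$ differ by at least
\[
N/8^j-\sum_{i>j}2N/8^i\ge5N/(7\ell),
\]
and by at most $\sum_{i\ge2}2N/8^i=N/28$. But two values that satisfy \eqref{eq:near} differ by at most $36N/\ell^3$ or by at least $N/4-36N/\ell^3$. So at most one outcome satisfies \eqref{eq:near}. If $D$ is the number of free indices, then \eqref{eq:near} has probability at most
\[
\mathbb E\,[2^{-D}]=(1-\rho)^{J-1}\le\ell^{-c}
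\]
for some $c>0$ depending only on $\rho$.
\end{proof}

\paragraph{Theorem~\ref{thm:random} (Random Schedules Are Polynomially Optimal on $\{1,a,b\}$).}
\begin{proof}
There are at most three constraints, so the number of enabled transitions is bounded independently of $n$, $a$ and $b$.

\medskip\noindent\textbf{The initial phase.}
Call a state \emph{ready} if its store is a single inactive $1$. From any reachable state, the following bounded sequence leads to a ready state. Delete the stored zeros. If no $1$ is stored, reduce the store to at most one number by at most one subtraction, and then activate a $1$; this is possible since $n\ge2$. Subtract $1$ from each other stored number, and drop the $1$ if it is active. Hence, with probability at least $1-\delta/3$, a ready state occurs within $s=O(\log(2/\delta))$ transitions.

Suppose that one subtraction turns a $\Lambda$-regular pair $p$ into $p'$. We show that $p'$ is $4\Lambda$-regular. We have $|p'|\le|p|$. For a decrement, $|\det(u,p)|\le|\det(u,p')|+|u|$, which loses a factor of at most $2$. For a Euclid step, $p=Ep'$ with a non-negative unimodular matrix $E$ such that $|Eu|\le2|u|$ for $u\in\NN^2$. Applying the regularity of $p$ to $Eu$ loses a factor of at most $4$. So, with the probability above, the pair $p_0$ of the first ready state is $4^s\Lambda$-regular. Condition on such an initial phase.

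Put $\ell=(2\Lambda\log_2(a+b)/\delta)^{C_1}$ for a large absolute constant $C_1$. Then $p_0$ is $\ell$-regular. From a pair $p$ at most $|p|$ further subtractions are possible, so we may assume $|p_0|\ge\ell^{80}$.

\medskip\noindent\textbf{The rounds.}
Divide the rest of the run into rounds, each ending with a Euclid step. After each round, list the subtrahend first. As long as the two numbers are distinct and greater than $1$, the stored $1$ remains inactive and nothing can be dropped. The enabled transitions are then exactly these: activate a pending number, decrement a stored one, or perform the Euclid step if both are stored.

These choices do not depend on the values of the numbers. They form a finite Markov chain on the subsets of the two positions, which stops at the Euclid step. Round $0$ starts from the empty set, and every later round starts with only the first position stored. We can therefore drive the rounds by independent copies of this chain, for as long as the numbers are distinct and greater than $1$.

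Let $\zeta_t$ count the decrements of the two positions in copy $t$. The $\zeta_t$ are independent. Each of $(0,0)$, $(1,0)$ and $(0,1)$ has probability at least an absolute constant $\rho>0$, and $\Pr[|\zeta_t|>\ell]\le e^{-\Omega(\ell)}$. Replace $\zeta_t$ by $0$ whenever $|\zeta_t|>\ell$, and apply Lemma~\ref{lem:noise} to the resulting variables. Except with probability
\[
\ell^{-c}\log_2(a+b)+\bigl(\ell^8\ln(a+b)+1\bigr)e^{-\Omega(\ell)}\le2\delta/3,
\]
no variable before time $\theta$ is replaced, and $|p_\theta|<\ell^{80}$.

In that case, for $t\le\theta-2$, all coordinates of $p_t$ and $p_{t+1}$ are at least $\ell^{72}$. Throughout round $t$, both numbers and their difference are then at least $\ell^{72}-\ell$ in absolute value. So the run follows the orbit up to $p_{\theta-1}$, which by \eqref{eq:decay} has size below $3\ell^{80}$. Its total work is at most
\[
s+(\ell+1)\,\ell^8\ln(a+b)+3\ell^{80}.
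\]
This gives the first bound. The second follows from Lemma~\ref{lem:regular}, since $12L^3/\delta\le(2L/\delta)^4$.
\end{proof}

\paragraph{Corollary~\ref{cor:generic} (The Gap for Most Inputs with a Large Prime Factor).}
\begin{proof}
The lower bound is Theorem~\ref{thm:gap}. The pair $d\cdot(a,d-a)$ has size $d^2$. Suppose that a vector $u=(u_1,u_2)$ of size $q$ shows that it is not $\Lambda$-regular. Then $q<d$ and $|u_1d-qa|<d/(\Lambda q)$. Since $d$ is prime, the integer $u_1d-qa$ is non-zero, and for fixed $q$ it determines $a$. So the number of such $a$ is at most
\[
\sum_{0<q<d}\frac{2d}{\Lambda q}\le\frac{4(d-1)(1+\ln d)}\Lambda .
\]
Take $\Lambda=4(1+\ln d)/\delta$ and apply Theorem~\ref{thm:random}.
\end{proof}

\subsection{More Than Two Threads}

\paragraph{Theorem~\ref{thm:strict} (Strict Hierarchy).}
\begin{proof}
Take $s\ge2n$ complete binary trees of height $n+1$, numbered $0,\dots,s-1$. Each has $r=2^{n+2}-2$ edges. Label the edges of tree $i$ bijectively with the numbers $4^{ir+j}$ for $0\le j<r$. Give its root the value $w_i=2\cdot4^{sr+i}$. Give every other node the value of its parent plus the label of the edge between them. We identify nodes with their values, which are distinct.

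The input $x$ contains, once each, all nodes and all powers of two from $1$ to $w_{s-1}$. It has $m=s(3r+2)$ elements. Assign to tree $i$ the intervals
\[
I_i=[4^{ir},4^{(i+1)r}),\qquad I_i'=[w_i/2,\,2w_i).
\]
All these intervals are disjoint. The inputs in $I_i$ are powers of two. Those in $I_i'$ are $w_i/2$ and the nodes of tree $i$.

Call a subtraction a \emph{cancellation} if its heads are equal, and \emph{proper} otherwise. Every run has exactly $m-1$ cancellations. A cancellation keeps a copy of the value it removes. So every value greater than $1$ that is present at some moment, pending or stored, is later removed by a proper subtraction. In particular $L_\infty(x)\ge2(m-1)$.

\medskip\noindent\textbf{A run with $n+1$ threads and work $2(m-1)$.}
Activate and drop $w_{s-1}$. Handle the powers of two $w$ in decreasing order, starting each with a store that consists of one inactive copy of $w$.

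If $w$ is a root, first visit the other nodes $v$ of its tree in postorder. Activate $v$ and its parent if they are pending, and subtract the parent from $v$. The result is a pending copy of a label. At this step the store contains only $v$ and ancestors of $v$. The root is inactive, so $n+1$ threads suffice.

Next, for any $w$, cancel its pending copies against the stored one. If $w>1$, activate $w/2$, subtract it from $w$, and drop it. Delete all zeros at the end. This run has one proper subtraction for each input greater than $1$. Hence $L_{n+1}(x)=L_\infty(x)=2(m-1)$.

\medskip\noindent\textbf{The lower bound for $n$ threads.}
Consider an $n$-thread run of work $2(m-1)+e$. For each input $v>1$, call the last proper subtraction that removes a copy of $v$ the \emph{reduction} of $v$. There are $e$ other proper subtractions. Call tree $i$ \emph{clean} if none of these removes a value in $I_i\cup I_i'$. At least $s-e$ trees are clean, and a clean tree $i$ has the following properties.
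\begin{enumerate}
\item[(a)] Only input values occur in $I_i\cup I_i'$. Each of them, other than $1$, is present until its reduction and never afterwards. Once such a value has been a subtrahend, a copy of it is stored until its reduction, or forever if it is $1$. This holds because a cancellation leaves a stored copy.

\item[(b)] No label $\lambda>1$ of the tree is reduced while a larger number is present. Indeed, the largest number present never increases, at most halves in a step, and ends at $1$. At some moment it lies in $[\lambda,2\lambda)\subseteq I_i$. By (a) it then equals $\lambda$, and the reduction of $\lambda$ comes later.

\item[(c)] In the reduction of a non-root node $v$, the subtrahend and the result are the parent of $v$ and the label above $v$, in some order. To see this, write them as $y\ge z$, so that $v=y+z$. Then $w_i/2<y<v$, so $y$ is a node of tree $i$ by (a). Thus $z=v-y$ is a signed sum of the labels on the path between $y$ and $v$. It lies in $I_i$, so it is a power of two. A signed sum of two or more distinct powers of four is not a power of two: dividing by the least of them leaves an odd number of absolute value at least $3$. So the path has one edge, and $y$ is the parent. In particular, by (a), each node is reduced before its parent.
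\end{enumerate}

Call a non-root node of a clean tree \emph{exceptional} if the subtrahend in its reduction is the label. Consider the first moment at which all numbers are below $4^{sr}$. It comes immediately after a subtraction, and all nodes have been reduced. By (a) and (b), the labels of all exceptional nodes are stored at this moment. They are distinct, so by Lemma~\ref{lem:store} there are at most $n$ exceptional nodes.

Suppose that $s-e>n$. Then some clean tree has no exceptional node. Say that a node of this tree is \emph{held} from the first reduction of one of its children until its own reduction. Held nodes are stored, by (a) and (c). We claim that in each subtree of height $h\ge1$, at least $h$ nodes are held simultaneously after some subtraction.

This is clear for $h=1$. For a subtree of height $h+1$ with root $v$, take such moments $t_1\le t_2$ for its two child subtrees. At time $t_2$ a proper descendant of $v$ is present, so $v$ has not been reduced. At time $t_1$ a node of the first child subtree is held, and whenever a held node is reduced, its parent is held afterwards. So at time $t_2$ either $v$ or a node of the first child subtree is held, in addition to $h$ nodes of the second. This proves the claim.

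For $h=n+1$ the claim contradicts Lemma~\ref{lem:store}. Therefore $e\ge s-n\ge s/2$. Since $2(m-1)<24\cdot2^ns$, we obtain $e\ge2^{-n-6}\cdot2(m-1)$. Each $s\ge2n$ gives a different input.
\end{proof}

\paragraph{Theorem~\ref{thm:quad} (Simulation by Two Threads).}
\begin{proof}
After dividing by $\gcd(x)$, write the input as $x_0=1,x_1,\dots,x_{m-1}$. View an optimal abstract derivation as a sequence of $L$ updates $x_j:=x_j-x_i$ with $x_j\ge x_i>0$. We may assume $j\ne0$ throughout, because a step that removes $x_0$ has two heads equal to $1$, whose roles can be exchanged. At the end, $x_j=0$ for all $j\ge1$.

The two-thread run first activates and drops $x_0$. It keeps its own numbers $y_1,\dots,y_{m-1}$ pending, with $y_j=x_j$ initially. It uses two operations, each of which leaves only the inactive $1$ in the store.
\begin{itemize}
\item To \emph{decrement} $y_j\ge1$, activate it and subtract $1$. This costs one subtraction.
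\item To \emph{subtract} $y_i$ from $y_j$, where $y_j\ge y_i\ge1$, activate both, fire $\mathit{gcd2}$ on them, and then subtract $1$ from the stored $y_i$. This costs two subtractions and replaces $(y_i,y_j)$ by $(y_i-1,\,y_j-y_i)$. If $y_i=0$, the operation does nothing.
\end{itemize}
We maintain $y_j\ge0$ and $0\le x_j-y_j\le t$ for all $j\ge1$ after $t$ abstract steps. Let step $t$ be $x_j:=x_j-x_i$. In the inequalities below, all symbols denote values before the step.

If $i=0$, decrement $y_j$ unless it is zero. This preserves the invariant.

If $i\ge1$ and $y_i\le y_j$, subtract $y_i$ from $y_j$. The error at position $i$ grows by at most one. The new value $y_j-y_i$ differs from $x_j-x_i$ by at most $t-1$. If it is too large, decrement it until it equals $x_j-x_i$.

If $i\ge1$ and $y_i>y_j$, then $y_j<y_i\le x_i\le x_j\le y_j+t-1$. Decrement position $i$ down to $y_j$, which takes at most $t-1$ steps, and then subtract it from position $j$. Position $j$ now holds $0$, with error $x_j-x_i\le t-1$. The error at position $i$ is at most $x_i-y_j+1\le t$.

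Step $t$ thus costs at most $t+1$ subtractions. At the end, $0\le y_j\le x_j=0$ for all $j\ge1$, and deleting the zeros completes the run. Its work is at most $\sum_{t=1}^L(t+1)=L(L+3)/2$.
\end{proof}

\end{document}
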